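# A Sum-of-Squares Analysis of the Energy Function in the Neural Network Approach to Pisarenko's Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mathew and Reddy compute the eigenvector needed in Pisarenko's harmonic retrieval method by minimizing $J(w)=w^TRw+\mu(w^Tw-1)^2$. Their main theorem says that, for $\mu>\lambda_{\min}/2$, the global minimizers of $J$ are exactly the eigenvectors of norm $\sqrt{1-\lambda_{\min}/(2\mu)}$ belonging to the least eigenvalue $\lambda_{\min}$ of the covariance matrix $R$. We obtain both directions from one identity, which writes $J$ as a constant plus a sum of squares. The proof uses no gradient, Hessian or compactness argument. Examining the identity along two straight lines then shows that every local minimizer is global. On $\mathbb R^N$, both proofs hold for any real symmetric $R$ and any $\mu>\max(0,\lambda_{\min}/2)$, whatever the multiplicity of $\lambda_{\min}$.

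## I. INTRODUCTION

Pisarenko's harmonic retrieval (PHR) method [2] recovers the frequencies of sinusoids in white noise from a single eigenvector of a covariance matrix. Consider

$$y(n)=\sum_{i=1}^{P}a_i\cos(\omega_i n+\theta_i)+v(n). \tag{1.1}$$

The amplitudes are nonzero, the frequencies are distinct points of $(0,\pi)$, and the phases are independent and uniform on $[0,2\pi]$. The noise $v$ is white, is independent of the phases, and has mean zero and variance $\sigma^2>0$. For $N\ge 2P+1$, the $N\times N$ covariance matrix $R$ of $y$ has least eigenvalue $\lambda_{\min}=\sigma^2$, with multiplicity $N-2P$. An eigenvector for $\lambda_{\min}$ is called a *minimum eigenvector*. Its entries are the coefficients of a polynomial that vanishes at each $\exp(\pm j\omega_i)$ [1], [2].

Mathew and Reddy [1] proposed a feedback neural network (NN) for finding such a vector. Their main result [1, Theorem 2] identifies the global minimizers of its energy function $J$ with the minimum eigenvectors of a certain norm. Their proof first classifies the stationary points. It then expands $J(w+p)-J(w)$ for sufficiency and diagonalizes the Hessian for necessity.

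Functions of this kind have been studied often. Auchmuty [3] developed unconstrained variational principles for symmetric eigenproblems, and Wen *et al.* [4] treated a block version of $J$. Li, Lu and Wang [5, Sec. 2] analyzed the equivalent function $\|M-ww^T\|_F^2$ when the largest eigenvalue of $M$ is positive and simple. They list the stationary points, exclude the unwanted ones by the Hessian, and use growth at infinity to show that a minimizer exists. For $M$ of rank one, Ge, Lee and Ma [6, Sec. 3] tested the optimality conditions in only two directions, the current point and the solution. Kim [7, Lemma 1], working with the penalty $(\|w\|-1)^2$, found the global minimizers by noting that one exists and comparing the critical values. The closest work is that of Xia, Sheu, Fang and Xing [8], who allow an additional linear term. They prove sufficiency by completing the square around a critical point [8, Lemma 3], and necessity from the first- and second-order conditions [8, Theorem 3].

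The conclusions of this paper are known, and so is the device of completing the square, which is explicit in [8] and implicit in [1, (3.6)–(3.7)]. In both places it serves to verify a given critical point. We complete the square using $\lambda_{\min}$ alone, before any point is chosen, and keep both nonnegative terms. Necessity is then the equality case of sufficiency, and no analysis of stationary points is needed. For local minimizers we use the two directions of [6], but the identity lets us do without the Hessian.

Section II recalls the energy function. Section III contains the proofs and compares them with the earlier ones. Section IV works out an example, and Section V gives our conclusions.

## II. THE ENERGY FUNCTION OF THE PHR NETWORK

For a fixed $\mu>0$, the energy function of [1] is

$$J(w)=w^TRw+\mu(\|w\|^2-1)^2, \tag{2.1}$$

where $\|\cdot\|$ is the Euclidean norm. The $k$th neuron has output $w_k=f(u_k)$, where $f$ is a smooth increasing sigmoid with range $(-1,1)$. Its input obeys $du_k/dt=-\partial J/\partial w_k$. Thus the state stays in the open cube $S=(-1,1)^N$, and $J$ does not increase along trajectories.

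The network serves its purpose only if the minimizers of $J$ are minimum eigenvectors. This is a property of (2.1) alone, so the dynamics play no further part.

## III. ANALYSIS OF THE ENERGY FUNCTION

Let $R$ be any real symmetric $N\times N$ matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N=\lambda_{\min}$ and orthonormal eigenvectors $e_1,\dots,e_N$. Put

$$Q(w)=w^T(R-\lambda_{\min}I)w=\sum_{i=1}^N(\lambda_i-\lambda_{\min})(e_i^Tw)^2. \tag{3.1}$$

The sum shows that $Q(w)\ge0$, with equality exactly when $Rw=\lambda_{\min}w$.

### A. Global Minimizers of $J$

**Theorem 1** (Mathew and Reddy [1, Theorem 2]): *Let $\mu>\max(0,\lambda_{\min}/2)$ and $\beta=\sqrt{1-\lambda_{\min}/(2\mu)}$. Then $J$ attains its minimum over $\mathbb R^N$ at $w$ if and only if $Rw=\lambda_{\min}w$ and $\|w\|=\beta$. When $\lambda_{\min}>0$, as in the PHR problem, the same is true over $S$.*

*Proof:* Since $\lambda_{\min}-2\mu=-2\mu\beta^2$, we have $J(w)=Q(w)+\mu\|w\|^4-2\mu\beta^2\|w\|^2+\mu$. That is,

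$$\boxed{\,J(w)=\mu(1-\beta^4)+Q(w)+\mu\left(\|w\|^2-\beta^2\right)^2.\,} \tag{3.2}$$

The last two terms are nonnegative. They vanish together exactly when $Rw=\lambda_{\min}w$ and $\|w\|=\beta$. Such vectors exist, for example $\beta e_N$, so they are precisely the global minimizers. If $\lambda_{\min}>0$, then $\beta<1$ and they all lie in $S$. ∎

This completes the proof of the main theorem.

### B. Local Minimizers and Saddle Points of $J$

The Hessian computation in [1] also yields the statements about local minimizers and saddle points in that paper. We now recover these from (3.2), along with its other two corollaries.

**Theorem 2** (cf. [1, Corollary 2]): *If $\mu>\max(0,\lambda_{\min}/2)$, then $J$ has no local minimizers other than the global ones.*

*Proof:* Let $w$ be a local minimizer, and choose $e=\pm e_N$ so that $e^Tw\ge0$. As $t$ increases from $0$, $Q(w+te)$ stays constant by (3.1), while

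$$\|w+te\|^2=\|w\|^2+2t\,e^Tw+t^2$$

strictly increases. If $\|w\|<\beta$, this lowers (3.2) for all small $t>0$. Hence $\|w\|\ge\beta$.

Next, the function

$$s\mapsto J(\sqrt s\,w)=\mu(1-\beta^4)+sQ(w)+\mu\left(s\|w\|^2-\beta^2\right)^2 \tag{3.3}$$

is a quadratic with a local minimum at $s=1$. Its slope there is therefore zero:

$$Q(w)+2\mu\|w\|^2\left(\|w\|^2-\beta^2\right)=0.$$

Since $\|w\|\ge\beta>0$, both terms are nonnegative, so $Q(w)=0$ and $\|w\|=\beta$. By (3.2), $w$ is a global minimizer. ∎

As $S$ is open, Theorem 2 also covers local minimizers in $S$.

**Corollary 1:** *The condition $\mu>\lambda_{\min}/2$ is necessary for a minimizer to be an eigenvector. If $0<\mu\le\lambda_{\min}/2$, the only local or global minimizer is $0$.*

In this case $R-2\mu I$ is positive semidefinite. Hence, for every $w\ne0$,

$$J(tw)=\mu+t^2w^T(R-2\mu I)w+\mu t^4\|w\|^4$$

is strictly increasing in $t\ge0$.

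**Corollary 2:** *In the PHR problem with $\mu>\sigma^2/2$, there is just one pair $\pm w$ of minimizers if and only if $N=2P+1$.*

Indeed, by Theorem 1 the minimizers form the sphere of radius $\beta$ in a subspace of dimension $N-2P$.

**Corollary 3:** *Let $\mu>\max(0,\lambda_{\min}/2)$. The nonzero stationary points of $J$ are the eigenvectors $w$ with eigenvalue $\lambda<2\mu$ and $\|w\|^2=1-\lambda/(2\mu)$. Those with $\lambda>\lambda_{\min}$ are saddle points.*

The first assertion restates the equation $\nabla J(w)=2Rw+4\mu(\|w\|^2-1)w=0$. If $\lambda>\lambda_{\min}$, then $e_N^Tw=0$ and $2\mu(\|w\|^2-\beta^2)=\lambda_{\min}-\lambda$. So (3.2) gives

$$J(w+te_N)-J(w)=-(\lambda-\lambda_{\min})t^2+\mu t^4.$$

By stationarity, the quadratic (3.3) has zero slope at $s=1$. Taking $s=(1+t)^2$ gives

$$J(w+tw)-J(w)=\mu\|w\|^4(2t+t^2)^2.$$

Thus $J$ has negative curvature along $e_N$ and positive curvature along $w$.

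*Discussion:* Table I lists the steps by which each argument identifies the global minimizers. All of them use the spectral theorem or its basic consequences.

**TABLE I. Steps used to identify the global minimizers**

| Argument | Stationarity equation | Hessian | Further steps |
|---|---|---|---|
| Mathew and Reddy [1] | yes | yes | expand and bound $J(w+p)-J(w)$ |
| Li, Lu and Wang [5] (simple eigenvalue) | yes | yes | show that a minimizer exists |
| Ge, Lee and Ma [6] (rank one) | yes | yes | combine three scalar tests |
| Kim [7] (different penalty) | yes | no | show that a minimizer exists; compare critical values |
| Xia *et al.* [8] (linear term allowed) | yes | yes | complete the square; use a sign argument |
| Theorem 1 | no | no | complete the square |

There is one more short route. With $M=I-R/(2\mu)$, the function $J(w)$ differs from $\mu\|M-ww^T\|_F^2$ by a constant, so one could quote the positive semidefinite form of the Eckart–Young theorem [9]. However, its rank-one case is Theorem 1 in other notation, and quoting it only moves the work elsewhere.

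The condition $\lambda_{\min}>0$ in the last sentence of Theorem 1 cannot simply be dropped. For $R=\operatorname{diag}(1,0)$, the minimizers over $\mathbb R^2$ are $\pm(0,1)^T$, which lie outside $S$. By Theorem 2, $J$ then has no minimizer in $S$.

## IV. AN ILLUSTRATIVE EXAMPLE

In (1.1), take $P=1$, $a_1^2=2$, $\omega_1=\pi/2$ and $\sigma^2=1$. With $N=3$,

$$R=\begin{pmatrix}2&0&-1\\0&2&0\\-1&0&2\end{pmatrix},\qquad \lambda_{\min}=1.$$

For $\mu=1$ we have $\beta^2=1/2$, and (3.2) reads

$$J(w)=\tfrac34+(w_1-w_3)^2+w_2^2+\left(w_1^2+w_2^2+w_3^2-\tfrac12\right)^2. \tag{4.1}$$

The three squares vanish together only at $\pm(\tfrac12,0,\tfrac12)^T$. The associated polynomial is a multiple of $1+z^2$, whose roots $\exp(\pm j\pi/2)$ give the correct frequency. The norm $\beta\approx0.7071$ is the value listed for $\sigma^2=\mu=1$ in [1, Table I].

## V. CONCLUSIONS

For real symmetric $R$ and $\mu>\max(0,\lambda_{\min}/2)$, the energy function of Mathew and Reddy is a constant plus two nonnegative terms. One vanishes on the minimum eigenspace and the other on the sphere of radius $\beta$. Their main theorem follows because these two sets meet. The same identity excludes non-global local minimizers and exhibits the saddle points. We have not considered the separate, approximate analysis of the integration time step in [1].
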